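# On the Dynamics Under the Cross-Entropy Loss: Unhinged for a Doubly Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the layer-peeled model, the unhinged loss has closed-form dynamics whose limit depends on the initialization. The cross-entropy (CE) loss is regarded as intractable, and is expected to forget the initialization and produce a simplex equiangular tight frame (ETF). We show that, with many classes, the two losses follow nearly the same trajectory for a doubly exponential time. Consider $C$ classes, feature dimension $p$ and Gaussian initialization. Unregularized CE gradient flow stays within squared distance $\tilde O(p^{-1/2}\log\log t)$ of the unhinged solution. For $p\asymp C$, its angles therefore make no progress toward the ETF before time $\exp\exp(C^{1/2-o(1)})$. For $C^{5/3+c}\le p\le C^{2-c}$ we also solve the subsequent phase. At time $\exp\exp(zC/\sqrt p)$ the pairwise cosines are an explicitly shifted and clipped copy of the unhinged ones, which gives the sharp constant in the top exponent. Finally, for $C\log^5C\le p\le C^2/\log C$, weight decay $\lambda$ reduces the time to $C^{1+o(1)}/\lambda$.

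## 1. Introduction

Neural collapse (Papyan et al., 2020) describes the last layer of a well-trained classifier. Features concentrate at their class means, the means align with the classifier weights, and both form a simplex ETF. Most of its theory uses the layer-peeled model, in which features are free variables (Fang et al., 2021; Mixon et al., 2022). There the ETF is the global optimum of the CE loss and the landscape is benign (Zhu et al., 2021).

Less is known about the trajectory. Building on the theory of implicit bias (Soudry et al., 2018; Lyu and Li, 2020), Ji et al. (2022) showed that, once the loss is small, the limit directions of unregularized CE flow are KKT points of a max-margin problem. They attributed neural collapse to gradient descent rather than to regularization. Garrod et al. (2025) proved convergence to the ETF from Hadamard initializations. They also found plateaus near low-rank saddles, which they argued random initialization avoids. Experiments, however, suggest that weight decay is essential within realistic training times (Zhao et al., 2026).

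Zhou et al. (2023) obtained exact dynamics by replacing CE with the linear unhinged loss of van Rooyen et al. (2015). Their solution has collapsed, self-dual features, but its angles are inherited from the initialization. They presented this as a difference from CE. The unhinged loss is known to be the linearization of CE at zero logits (see Lemire Paquin et al., 2026), but this says nothing about the phase in which the loss is small.

| Reference | Loss | Initialization | Result |
|---|---|---|---|
| Ji et al. (2022) | CE | small loss | limit directions are KKT points |
| Zhou et al. (2023) | unhinged | arbitrary | closed form, no ETF |
| Garrod et al. (2025) | CE | Hadamard | convergence to the ETF |
| This paper | CE | Gaussian | closed form as $C\to\infty$, and time to collapse |

*Table 1: Analyses of the dynamics in the layer-peeled model.*

In this paper we show that the unhinged solution describes CE itself, and we determine what happens when it stops doing so. Our contributions are as follows.

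- We bound the distance between the CE and unhinged trajectories at all times. This gives a doubly exponential lower bound on the time to neural collapse from random initialization.
- In a polynomial range of dimensions, we find the closed form of the remaining dynamics and the sharp asymptotics of the collapse time.
- With weight decay, we prove upper and lower bounds on the collapse time that are linear in $C$ up to logarithms.

## 2. The Cross-Entropy Loss and the Unhinged Loss

There are $C$ classes with $N$ samples each. Sample $\alpha$ has label $y_\alpha$ and feature $h_\alpha\in\mathbb R^p$, and class $c$ has prototype $w_c\in\mathbb R^p$. Write $Z=(W,H)$, let $\bar H$ be the matrix of class means, and put
$$J=I-\tfrac1C\mathbf 1\mathbf 1^\top,\qquad \kappa=\tfrac C{C-1},\qquad \ell=\log C .$$
The mean prototype does not affect the loss or the other variables, so we take $W\mathbf 1=0$. With $|\cdot|$ the Euclidean or Frobenius norm, define
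$$\|Z\|^2=\frac{|W|^2}{C}+\frac{|H|^2}{CN},\qquad a=a(Z)=\tfrac12\|Z\|^2,\qquad \hat Z=Z/\sqrt a .$$
The margins and the CE loss are
$$m_{\alpha j}=\kappa^{-1}(w_{y_\alpha}-w_j)^\top h_\alpha\quad(j\ne y_\alpha),\qquad L=\frac1{CN}\sum_\alpha\log\Big(1+\sum_{j\ne y_\alpha}e^{-\kappa m_{\alpha j}}\Big).$$
We study the gradient flow
$$Z'(t)=-\eta(t)\big(\nabla L(Z)+\lambda Z\big),\qquad \zeta(t)=\int_0^t\eta, \tag{1}$$
where $\eta>0$ is any continuous schedule with $\zeta(\infty)=\infty$. The gradient is taken for the norm $\|\cdot\|$, so features learn $N$ times faster than prototypes. Any other constant ratio reduces to this one by a substitution $(cW,H/c)$, which changes the initial variances.

Let $u$ be the uniform probability vector on pairs $(\alpha,j)$. The unhinged loss with parameter $\gamma=1/(C-1)$ is $-\kappa\langle u,m\rangle$. Let $\mathcal E=\{Z:h_\alpha=w_{y_\alpha}\text{ for all }\alpha\}$ be the space of collapsed, self-dual states. The orthogonal projection $\Pi Z$ onto $\mathcal E$ has prototypes $V=(W+\bar HJ)/2$.

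**Lemma 1 (Unhinged Dynamics; Zhou et al., 2023).** *The solution of $dZ/d\tau=\nabla\langle u,m(Z)\rangle$ from $Z_0=(W_0,H_0)$ is $Z^{\rm un}(\tau)$, given by*
$$W^{\rm un}=W_0\cosh\tau+\bar H_0J\sinh\tau,\qquad h^{\rm un}_\alpha=h_\alpha(0)+\big[W_0\sinh\tau+\bar H_0J(\cosh\tau-1)\big]_{y_\alpha}.$$
*In particular, $\|Z^{\rm un}(\tau)-e^\tau\Pi Z_0\|\le\|Z_0\|$.*

We compare (1) with this solution on the clock $\tau(t)=\kappa\int_0^t\eta\,r$. Here $r$ is the softmax probability of the wrong classes, averaged over samples. As in Papyan et al. (2020), we measure the distance to the ETF by
$$\Delta(W)=\operatorname*{avg}_{c\ne j}\Big|\cos(w_c,w_j)+\frac1{C-1}\Big| .$$

**Standing assumption.** Fix $A\ge1$. Let $N\le C^A$ and $\ell^4\le p\le C^A$. Initialize
$$W_0=\sigma p^{-1/2}\,\Gamma_WJ,\qquad H_0=\sigma_hp^{-1/2}\,\Gamma_H,$$
where $\Gamma=(\Gamma_W,\Gamma_H)$ has independent standard Gaussian entries, $C^{-A}\le\sigma\le A$ and $0\le\sigma_h\le A\sigma$.

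For bounded $N$, this covers equal learning rates and equal variances. Limits are taken as $C\to\infty$, and "with high probability" means with probability tending to one. Constants $K$, and those in $\lesssim$ and $\asymp$, depend only on $A$. For $C\le p\ll C^2$, the initial value satisfies $\sqrt p\,\Delta(W_0)\to\sqrt{2/\pi}$ in probability.

## 3. Main Theoretical Results

All proofs are in the Appendix.

### 3.1 The Unconstrained Case: The Unhinged Phase

Put $\Lambda(t)=\log\log\big(e^e+\min\{\zeta(t),1/L(t)\}\big)$.

**Theorem 2 (CE Follows the Unhinged Dynamics).** *Let $\lambda=0$. With high probability, for all $t\ge0$,*
$$\big\|\hat Z(t)-\hat Z^{\rm un}(\tau(t))\big\|^2\le K\,\frac{\ell^{3/2}}{\sqrt p}\,\Lambda(t).$$

**Corollary 3 (Doubly Exponential Lower Bound).** *Let $\lambda=0$ and $p\ge C$. With high probability,*
$$\sqrt p\,\Delta(W(t))\ge\sqrt{2/\pi}-K\ell^{-1/4}\qquad\text{whenever}\quad\Lambda(t)\le\frac{C}{\ell^2\sqrt p}.$$

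**Remark.** For $p\asymp C$, the angular error stays above $1-o(1)$ times its initial value until the loss is below $\exp(-\exp(C^{1/2-o(1)}))$. Throughout this period, the matrix of cosines is at constant relative Frobenius distance from that of the ETF.

### 3.2 The Unconstrained Case: The Hinged Phase

Eventually CE acts like a hinge and pushes apart only the closest pairs of classes. Let $g$ be a standard normal variable. For $z>0$, define $\theta(z)$ and $\Xi(z)$ by
$$\mathbb E\min\{g+z,\theta(z)\}=0,\qquad \Xi(z)=\mathbb E(g-z)_+ .$$
The function $2\Xi$ decreases from $\sqrt{2/\pi}$ to $0$. Let $g_{cj}$ be $\sqrt p$ times the cosine between columns $c$ and $j$ of the unhinged limit $W_0+\bar H_0J$.

**Theorem 4 (Closed Form of the Approach to the ETF).** *Let $\lambda=0$, $N\le A$ and $C^{5/3+1/A}\le p\le C^{2-1/A}$. Fix $z>0$, and let $t$ satisfy $\zeta(t)=\exp\exp(zC/\sqrt p)$. Then, in probability,*
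$$\operatorname*{avg}_{c\ne j}\Big|\sqrt p\cos\big(w_c(t),w_j(t)\big)-\min\{g_{cj}+z,\theta(z)\}\Big|\to0,\qquad \sqrt p\,\Delta(W(t))\to2\Xi(z).$$
*The same limits hold for the centered class means. Moreover, with high probability, the first time at which $\sqrt p\,\Delta(W)\le2\Xi(z)$ satisfies*
$$\log\log\zeta=(z+o(1))\,C/\sqrt p .$$

**Remark.** Halving the angular error requires $z\approx0.49$. In this range of $p$, Corollary 3 is sharp up to the factor $\ell^2$.

### 3.3 The Regularized Case

**Theorem 5 (Collapse Time under Weight Decay).** *Let $C^{-A}\le\lambda\le1/2$ and $C\ell^5\le p\le C^2/\ell$. With high probability, for all $t\ge0$,*
$$\big\|\hat Z(t)-\hat Z^{\rm un}(\tau(t))\big\|^2\le K\ell^3\,\frac{1+\lambda\zeta(t)}p .$$
*Furthermore:*

- *if $\lambda\zeta(t)\le C/\ell^4$, then $\sqrt p\,\Delta(W(t))\ge\sqrt{2/\pi}-K\ell^{-1/4}$;*
- *if $\lambda\zeta(t)\ge C$, then $\sqrt p\,\Delta(W(t))\le K\sqrt{C/(\lambda\zeta(t))}$.*

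## 4. Insights

**Why CE is unhinged.** The CE gradient is an unhinged gradient with weights on the pairs $(\alpha,j)$. By symmetry and concentration, these weights stay nearly uniform until the margins reach order $\sqrt{p/\ell}$. By then the normalized margin is within $\tilde O(p^{-1/2})$ of optimal, because random directions are nearly orthogonal. Little energy is left to move them, and the relevant clock runs like $\log\log t$.

**Collapse has two time scales.** By Lemma 1 and Theorem 2, within-class collapse and self-duality emerge at rate $e^{-\tau}$, up to the error in Theorem 2. Equiangularity is much slower. Corollary 3 holds in terms of the loss as well as the time, so no learning-rate schedule in (1) produces the ETF at a moderate loss.

**Regularization determines what is observed.** On every sphere the CE minimizer is an ETF (Ji et al., 2022). Nevertheless, for $p=\lceil C\ell^5\rceil$, approaching the ETF takes time at least $\exp\exp(C^{1/2-o(1)})$ without weight decay and $C^{1+o(1)}/\lambda$ with it. This agrees with the experiments of Zhao et al. (2026). Their theory concerns the mean prototype, whereas the obstruction here remains after centering.

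## 5. Conclusion

With many classes, the unhinged solution describes CE training until the loss is doubly exponentially small. In the range of Theorem 4, the subsequent approach to the ETF also has a closed form. For $C\le p\le C^{5/3}$ we have proved only the lower bound on the unregularized collapse time, and a matching upper bound remains open. The results are asymptotic in $C$ and concern gradient flow in the layer-peeled model without biases.

## Appendix: Proofs

Put $\varepsilon_0=\sqrt{\ell/p}$ and $\varepsilon=\ell\varepsilon_0$, and take $C$ large. The notation $\tilde O$ hides powers of $\ell$, and $\|Z\|_\infty$ is the largest column norm. We use standard Gaussian concentration, Bernstein's inequality, singular value bounds for Gaussian matrices and net arguments (Vershynin, 2018), as well as the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality.

Several ideas come from earlier work.

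- The smoothed margin and its monotonicity are from Lyu and Li (2020).
- Deducing slow motion from a small energy gap is classical (Bronsard and Kohn, 1990).
- Step 2 of Section A.5 adapts the monotonicity of speed in convex gradient flows (Brézis, 1973).
- Lemma 8 extends the Lyapunov function of Garrod et al. (2025) beyond commuting matrices. It uses an indefinite quadratic form, as in hyperbolic dynamics (Wojtkowski, 2001).

### A.1 Three Tools

For a vector $q$ indexed by pairs, let $B_qZ=\nabla\langle q,m(Z)\rangle$. The operator $B_q$ is self-adjoint, $\langle Z,B_qZ\rangle=2\langle q,m(Z)\rangle$, and
$$B_qZ=(HM_q^\top/N,\ WM_q),\qquad (M_q)_{\cdot\alpha}=\kappa^{-1}CN\sum_jq_{\alpha j}(e_{y_\alpha}-e_j).$$
Thus $\|B_q\|=\|M_q\|_{\rm op}/\sqrt N$, and $M_u$ has columns $Je_{y_\alpha}$. The operator $B_u$ is the identity on $\mathcal E$ and has eigenvalues $0$ and $-1$ on $\mathcal E^\perp$. If $|q|\le\beta u$ entrywise, then $B_q$ has norm at most $2\beta$ for both $\|\cdot\|$ and $\|\cdot\|_\infty$.

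**A change of time.** If $\lambda>0$, put $s=\zeta$ and $F=L$. If $\lambda=0$, put
$$\mu=-\kappa^{-1}\log(e^{CNL}-1),\qquad F=-\mu,\qquad \frac{d\zeta}{ds}=\kappa^{-1}CN(1+e^{\kappa\mu}). \tag{2}$$
Expanding the product shows that $e^{CNL}-1$ is a sum of exponentials of linear forms in $m$, including every $e^{-\kappa m_{\alpha j}}$. Hence $\mu$ is concave in $m$ and $\mu\le\min m$.

In both cases $F$ is convex in $m$. With primes now denoting $d/ds$, the flow is
$$Z'=B_qZ-\lambda Z,\qquad q=-\partial F/\partial m. \tag{3}$$
The weight $q_{\alpha j}$ is proportional to the softmax probability of class $j$ for sample $\alpha$. The total weight is $\rho=\sum q=\tau'$. For $\lambda>0$ we have $\rho=\kappa r\le2$. For $\lambda=0$, with per-sample losses $L_\alpha$,
$$\rho=\frac{\sum_\alpha(1-e^{-L_\alpha})}{1-e^{-\sum_\alpha L_\alpha}}\in[1,CN].$$

**Lemma 6 (Stability).** *The difference $D=Z-\tilde Z$ of two solutions of (3) satisfies*
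$$\|D(s)\|\le\|D(0)\|\exp\Big(\tfrac12\int_0^s(\|B_q\|+\|B_{\tilde q}\|)-\lambda s\Big).$$

*Proof.* For arbitrary weights and states, polarization gives
$$\langle D,B_qZ-B_{\tilde q}\tilde Z\rangle=\tfrac12\langle D,(B_q+B_{\tilde q})D\rangle+\langle q-\tilde q,m(Z)-m(\tilde Z)\rangle. \tag{4}$$
For two solutions, the last term is nonpositive by convexity of $F$. ∎

**Lemma 7 (Symmetric Concentration).** *Let $\Gamma$ be standard Gaussian, and let $\mathcal G$ be a Borel set invariant under a finite group of orthogonal maps. Let $f$ be $\beta$-Lipschitz on $\mathcal G$, with group average $\bar f$. Then*
$$\mathbb P(\Gamma\in\mathcal G,\ |f-\bar f|>x)\le2e^{-x^2/8\beta^2}.$$
*If $f$ takes values in $O(C)\times O(C)$ matrices with the Frobenius norm, then $\|f-\bar f\|_{\rm op}\lesssim\beta\sqrt C$ on $\mathcal G$, outside an event of probability $e^{-C}$.*

*Proof.* Extend a scalar $f$ to a $\beta$-Lipschitz function on the whole space. Then $f-\bar f$ is $2\beta$-Lipschitz and has mean zero, so Gaussian concentration applies. For matrices, apply this to $x^\top fy$ for $x,y$ in $1/4$-nets of the spheres. ∎

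The lemma needs no lower bound on $\mathbb P(\mathcal G)$, which lets us use it inside continuity arguments. Unless stated otherwise, the group is the group $\mathfrak S$ of relabelings of classes and of samples within classes. The flow is equivariant under $\mathfrak S$.

For the third tool, give each row $(w,h)$ of $Z$ the squared norm $(|w|^2+|h|^2/N)/2$. Choose an orthonormal basis whose first $C-1$ vectors span the rows of states in $\mathcal E$. Identifying $\mathbf 1^\perp$ with $\mathbb R^{C-1}$, the state becomes a matrix $(V,Z_\perp)$ with $|V|^2+|Z_\perp|^2=Ca$.

Fix $O\in\mathbb R^{p\times(C-1)}$ with orthonormal columns, and put $Q=O^\top(VV^\top-Z_\perp Z_\perp^\top)O$. When $Q\succ0$, define
$$S=(O^\top V)^{-1}O^\top Z_\perp,\qquad S_1=SS^\top(I-SS^\top)^{-1},\qquad \Psi=(C-1)\log\frac{Ca}{C-1}-\log\det Q .$$
The function $\Psi$ is scale invariant. It is nonnegative because $\operatorname{tr}Q\le Ca$.

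**Lemma 8 (Volume).** *(a) Along (3), for every $c\ge0$,*
$$\Psi'\le(C-1)\big[(\log a)'-2(\rho-\lambda)\big]+2\big(2\|B_q-cB_u\|-c\big)\operatorname{tr}S_1 .$$
*(b) Suppose $a=1$, $O$ spans the range of $V$, $\|V^\top V-J\|_{\rm op}=o(1)$ and $\|S\|_{\rm op}\le\frac12$. Then*
$$\Psi\le(\tfrac12+o(1))|V^\top V-J|^2+K|Z_\perp|^2 .$$

*Proof.* (a) The operator $B_q$ multiplies $(V,Z_\perp)$ on the right by a symmetric matrix. Call its diagonal blocks $B_+$ and $B_\perp$. The state $(I,0)$ has all margins equal to $\kappa^{-1}$, so $\operatorname{tr}B_+=C\rho/\kappa=(C-1)\rho$.

With $X=O^\top V$ we have $Q=X(I-SS^\top)X^\top$. The off-diagonal blocks cancel in the derivative:
$$Q'=2X(B_+-SB_\perp S^\top)X^\top-2\lambda Q .$$
Put $S_2=S^\top(I-SS^\top)^{-1}S$. Then
$$\tfrac12(\log\det Q)'=(C-1)(\rho-\lambda)+\operatorname{tr}(S_1B_+)-\operatorname{tr}(S_2B_\perp).$$
The matrices $S_1$ and $S_2$ are positive semidefinite with equal traces. Since $B_+\succeq c-\|B_q-cB_u\|$ and $B_\perp\preceq\|B_q-cB_u\|$, the claim follows.

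(b) We have $(C-1)\log\frac C{C-1}\le1=\operatorname{tr}(V^\top V-J)+|Z_\perp|^2$ and $-\log\det(I-SS^\top)\lesssim|Z_\perp|^2$. Now apply $x-1-\log x=(\frac12+o(1))(x-1)^2$ to the nonzero eigenvalues of $V^\top V$. ∎

### A.2 The Initial Phase

Let $\omega=\max m-\min m$ and $\Omega(s)=\int_0^s\omega\,d\tau$. For a small constant $c_0$, call a time $s$ *regular* if $\omega\le1$ on $[0,s]$ and $\Omega(s)\le c_0$. *Grid times* are multiples of $C^{-2A-2}$.

**Lemma 9.** *On an $\mathfrak S$-invariant event of high probability, $\omega(0)=o(1)$, and every regular $s\le C^{A+1}$ satisfies*
$$a\asymp\sigma^2e^{2\tau-2\lambda s},\qquad \int_0^s\|B_q\|\le\tau+K,\qquad \omega\lesssim\varepsilon_0a, \tag{5}$$
$$\|\hat Z-\hat Z^{\rm un}(\tau)\|^2\lesssim\varepsilon_0\Omega,\qquad 0\le1-\langle u,m(\hat Z)\rangle\le\|\hat Z-\widehat{\Pi Z_0}\|^2\lesssim\varepsilon_0\Omega+e^{-2\tau}. \tag{6}$$

*Proof.* With high probability, $\|Z_0\|_\infty\lesssim\sigma\lesssim\|\Pi Z_0\|$, and the margins of $Z^{\rm un}(\tau)$ differ from each other by $O(\varepsilon_0\sigma^2e^{2\tau})$ for all $\tau$. Indeed, by Lemma 1 each margin is a combination of a bounded number of Gaussian inner products, with coefficients $O(e^{2\tau})$. Each inner product is within $O(\sigma^2\varepsilon_0)$ of a mean that does not depend on the pair. Let $\mathcal G_s$ be the invariant set of $\Gamma$ for which these bounds hold and $s$ is regular.

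*Growth.* On $\mathcal G_s$ we have $|q/\rho-u|\lesssim\omega u$ entrywise. Hence $B_{q/\rho}-B_u$ has norm $O(\omega)$ in both norms, which gives the second bound in (5). The state $X=e^{\lambda s}Z$ solves $dX/d\tau=B_{q/\rho}X$. By Lemma 1, $e^{\tau B_u}$ has norm $O(e^\tau)$ for $\|\cdot\|_\infty$. Duhamel's formula and Grönwall's inequality give
$$\|X-Z^{\rm un}\|_\infty\lesssim\Omega\,\sigma e^\tau .$$
For small $c_0$, this proves the first bound in (5) and shows that $\|\hat Z\|_\infty\lesssim1$.

*Concentration.* For $\Gamma,\tilde\Gamma\in\mathcal G_s$, Lemma 6 and the bounds just proved give
$$\|\hat Z(s)-\hat{\tilde Z}(s)\|\lesssim\frac{\|Z_0-\tilde Z_0\|}\sigma\lesssim\frac{|\Gamma_W-\tilde\Gamma_W|}{\sqrt{pC}}+\frac{|\Gamma_H-\tilde\Gamma_H|}{\sqrt{pCN}} .$$
A prototype or class mean has norm at most $\sqrt C\,\|\cdot\|$, and a single feature has norm at most $\sqrt{CN}\,\|\cdot\|$. We apply Lemma 7 twice.

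- The class averages $N^{-1}\sum_{y_\alpha=c}m_{\alpha j}(\hat Z)$ are $Kp^{-1/2}$-Lipschitz in $\Gamma$. Their $\mathfrak S$-average is $\langle u,m(\hat Z)\rangle$.
- For fixed $\Gamma_W$, each $m_{\alpha j}(\hat Z)$ is $Kp^{-1/2}$-Lipschitz in $\Gamma_H$. Its average over within-class permutations is the class average.

A union bound over pairs and grid times gives $\omega\lesssim\varepsilon_0a$ at all regular grid times. At regular times $|m_{\alpha j}(\hat Z)'|\lesssim C^{A+1}$, so the bound extends to all of them.

*Comparison.* Apply (4) to $D=X-Z^{\rm un}$ with weights $q/\rho$ and $u$. Their difference has sum zero and $\ell^1$ norm $O(\omega)$. Therefore
$$\tfrac12\tfrac d{d\tau}\|D\|^2\le(1+K\omega)\|D\|^2+K\omega\varepsilon_0\sigma^2e^{2\tau},$$
and so $\|D\|^2\lesssim\varepsilon_0\Omega\sigma^2e^{2\tau}$. The rest of (6) follows from Lemma 1 and the identity $1-\langle u,m(\hat Z)\rangle=\frac12\langle\hat Z,(I-B_u)\hat Z\rangle$. ∎

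### A.3 Proof of Theorem 2

Let $s_0$ be the first grid time at which $\sigma^2e^{2\tau}\ge c_1/\varepsilon_0$. Since $\rho\ge1$, we have $s_0\lesssim\ell$. At regular times up to $s_0$, (5) gives $\omega,\Omega\le Kc_1$. For a small constant $c_1$, continuity shows that $s_0$ is regular. Thus (6) proves the theorem up to $s_0$.

At $s_0$ we have $a_0:=a(s_0)\asymp1/\varepsilon_0\ge\ell^{3/2}$. By (5) and (6), $\min m\ge a_0-K$, and hence $\mu\ge a_0-K\ell$.

In this section and in Section A.5, *we measure $s$ from $s_0$*. Define
$$b=\frac{e^{-2s}}{a_0},\qquad Y=\sqrt b\,Z,\qquad R=\langle q,m(Z)\rangle-\mu,\qquad \Phi=b\mu-a(Y),\qquad E=\|Y'\|^2+4bR .$$
Then $Y'=(B_q-I)Y$ and $\mu'=\|Z'\|^2$. In particular $\mu$ stays positive, so $R\ge(\rho-1)\mu\ge0$. Differentiating gives
$$\Phi'=\|Y'\|^2+2bR\ge E/2. \tag{7}$$
Also $\Phi(0)\ge-K\varepsilon$ and $\Phi\le\langle u,m(Y)\rangle-a(Y)\le-\frac12\|Y-\Pi Y\|^2$. Hence
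$$\int_0^\infty E\lesssim\varepsilon,\qquad \|Y-\Pi Y\|^2\lesssim\varepsilon,\qquad \|Y(s)-Y(0)\|^2\lesssim\varepsilon s. \tag{8}$$

For $s\le c_2/\varepsilon$, with $c_2$ small, these bounds give $b\mu\in[\frac14,2]$. By (2), we have $1/L\ge e^{\mu}$, and for $s\ge1$,
$$e^{\mu(s-1)}\le\zeta\le(s_0+s)CN(1+e^{2\mu(s)}).$$
Therefore
$$s\le2\Lambda,\qquad\text{and}\qquad\log\log\zeta=2s+O(\ell)\ \text{ if } s\ge1. \tag{9}$$

For $\tau\ge\tau(s_0)$, both $Y(0)$ and $\hat Z^{\rm un}(\tau)$ are within squared distance $O(\varepsilon_0)$ of $\widehat{\Pi Z_0}$. So (8) and (9) prove the theorem for $s\le c_2/\varepsilon$. After that time $\Lambda\gtrsim1/\varepsilon$, because $\Lambda$ is nondecreasing, and the bound is trivial. ∎

### A.4 Proof of Corollary 3

Since $\Lambda\ge1$, the hypothesis forces $p\le C^2/\ell^4$. The corollary then follows from Theorem 2 and the next lemma.

**Lemma 10.** *Let $C\le p\le C^2/\ell$. With high probability, for all $\tau\ge0$ and all $Z$,*
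$$\|\hat Z-\hat Z^{\rm un}(\tau)\|^2\lesssim\ell^{-1/2}C/p\quad\Longrightarrow\quad\sqrt p\,\Delta(W)\ge\sqrt{2/\pi}-K\ell^{-1/4}.$$

*Proof.* Up to a factor $\asymp1$, the prototypes of $\hat Z^{\rm un}(\tau)$ are $UJ$. Here $U\propto\sigma\Gamma_W+\sigma_h\bar\Gamma_H\tanh\tau$ is normalized to have independent $N(0,1/p)$ entries. Rounding $\tanh\tau$ to a multiple of $1/C$ changes $U$ by $O(1)$ in Frobenius norm. It therefore suffices to treat $C+1$ matrices $U$.

With high probability, each of them has $\|U\|_{\rm op}\le3$ and column norms $1+O(\varepsilon_0)$. Given column $U_c$, the numbers $\gamma_{cj}=\sqrt p\,U_c^\top U_j$ with $j\ne c$ are independent $N(0,|U_c|^2)$ variables. Hence also $\operatorname{avg}|\gamma_{cj}|=\sqrt{2/\pi}+O(\sqrt{\ell/C})$.

Let $\Theta$ have zero diagonal, and let $\Theta_{cj}$ be $\ell^{1/4}\gamma_{cj}$ truncated to $[-1,1]$. On $\{\|U\|_{\rm op}\le3\}$, this matrix is a $6\ell^{1/4}$-Lipschitz function of $\sqrt p\,U$. Its average over sign changes of the columns is zero. Lemma 7 gives $\|\Theta\|_{\rm op}\lesssim\ell^{1/4}\sqrt C$.

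Let $X=U+D$ be $W$ with its columns normalized. The hypothesis gives $|D|^2\lesssim\ell^{-1/2}C^2/p$. Then
$$\sqrt p\sum_{c\ne j}|X_c^\top X_j|\ge\sqrt p\,\langle\Theta,X^\top X\rangle\ge\sum_{c\ne j}\big(|\gamma_{cj}|-\ell^{-1/4}\big)-\sqrt p\,\big(6C|D|+\|\Theta\|_{\rm op}|D|^2\big).$$
The last term is $O(\ell^{-1/4}C^2)$. Finally, $\sqrt p/(C-1)\lesssim\ell^{-1/2}$. ∎

### A.5 Proof of Theorem 4

Here $W,H,V$ denote the components of $Y$. Put
$$T=C/\sqrt p,\qquad s_*=\ell T,\qquad \xi=\sqrt{\varepsilon s_*},\qquad M=M_q-M_u,\qquad \delta=\|B_q-B_u\|\asymp\|M\|_{\rm op}.$$
Then $C^{1/(2A)}\le T\le C^{1/6-1/(2A)}$, $C\varepsilon=\tilde O(T)$, and $\sqrt{C/p}\le\xi=\tilde O(T/\sqrt C)$. Let $\bar s\le s_*$ be the largest time with $\int_0^{\bar s}\delta\le1$. Steps 1–3 show that $\bar s=s_*$, and Steps 4–7 identify the dynamics.

**Step 1: Gram matrices.** We claim that, with high probability,
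$$\|P(s')^\top W(s)-J\|_{\rm op}+\|P(s')^\top H(s)-M_u\|_{\rm op}\lesssim\xi \tag{10}$$
for all $s\le\bar s$, $s'\in\{0,s\}$ and $P\in\{W,\bar HJ,V\}$.

Intersect the event of Lemma 9 with $\{\|W_0\|_{\rm op}+\|H_0\|_{\rm op}\lesssim\sigma\}$, which has high probability because $CN\lesssim p$. Fix grid values of $s_0$ and $s$. The initializations in this event that have this $s_0$ and satisfy $\bar s\ge s$ form an invariant set.

On this set, the integral of $\|B_q\|$ from the start of training is at most $\tau(s_0)+s+K$. Also $\sigma e^{\tau(s_0)}\asymp\sqrt{a_0}$. Hence $W(s)$ and $H(s)$ have bounded operator norms. By Lemma 6, they are $Kp^{-1/2}$-Lipschitz functions of $\Gamma$ in Frobenius norm. Lemma 7 now puts each product in (10) within $K\sqrt{C/p}$ of its group average.

That average is an invariant matrix with zero column sums, so it is a multiple of $J$ or of $M_u$. The multiple is $1+O(\xi)$, because $\|Y(s)-\Pi Y(0)\|\lesssim\xi$ and $a(Y(0))=1$. Take a union bound over the grid values, and use (8) between them.

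**Step 2: The velocity varies slowly.** We have $Y''=(B_q-I)Y'+B_{q'}Y$. Concavity of $\mu$ gives $\langle q',m(Z)'\rangle\le0$, and $R'=\langle q',m(Z)\rangle$. Thus
$$\langle Y',B_{q'}Y\rangle=\langle q',\,b\,m(Z)'-2b\,m(Z)\rangle\le-2bR' .$$
Since $B_u\preceq I$, it follows that $E'\le2\delta E$. Together with (8), this gives $E(s)\lesssim\varepsilon/s$ on $(0,\bar s]$.

Let $d=TC^{-1/3}$ and $D=Y(s+d)-Y(s)$. Concavity also gives $\mu(s+d)\le\langle q(s),m(Z(s+d))\rangle-R(s)$. Multiplying by $b(s+d)$ and expanding, we obtain
$$\Phi(s+d)-\Phi(s)\le\langle Y'(s),D\rangle+\tfrac12\delta(s)\|D\|^2+2d\,b(s)R(s).$$
Combining this with (7) yields
$$\nu(s):=\frac1d\int_s^{s+d}\|Y'(s')-Y'(s)\|^2ds'\le E(s)-\frac1d\int_s^{s+d}E+\delta(s)\int_s^{s+d}E .$$
Multiply by $s$ and integrate over $[0,\bar s-d]$. The first two terms contribute at most $d\int E$. The last contributes $O(d\varepsilon)$, because $E\lesssim\varepsilon/s$ and $\int\delta\le1$. Hence
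$$\int_0^{\bar s-d}s\,\nu(s)\,ds\lesssim d\varepsilon. \tag{11}$$

**Step 3: Closing the bound on $\delta$.** Multiply $H'=WM+(WM_u-H)$ by $V(0)^\top$. Using (10) and $JM=M$, we get
$$\delta\lesssim\xi+\|V(0)^\top H'\|_{\rm op}.$$
By (10), the average of $V(0)^\top H'$ over $[s,s+d]$ has operator norm $O(\xi/d)$. Therefore $\delta\lesssim\xi/d+\sqrt{C\nu}$ on $[d,\bar s-d]$. On the two end intervals we use $\delta\lesssim\xi+\sqrt C\,\|Y'\|$ instead. By Cauchy–Schwarz, (8) and (11),
$$\int_0^{\bar s}\delta\lesssim\frac{s_*\xi}d+\sqrt{Cd\varepsilon\ell}=\tilde O(TC^{-1/6})=o(1).$$
Thus $\bar s=s_*$.

**Step 4: Two entrywise bounds.** Call a $C\times C$ matrix *negligible* if its Frobenius norm is $o(T)$. Its average absolute entry is then $o(p^{-1/2})$.

Let $G=V^\top V$. By (8) and (10), the following differ negligibly from $G$: the matrix $W^\top\bar H$, and the cosine matrices of $W$ and of $\bar HJ$. Let $U$ be the matrix of Lemma 10 with $\tanh\tau$ replaced by $1$. By (6), $|V(0)-U|^2=\tilde O(T)$, so $G(0)-U^\top U$ is negligible. The cosine matrix of $UJ$ also differs negligibly from $U^\top U$, so we may take $g_{cj}=\sqrt p\,U_c^\top U_j$.

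Let $\bar M$ be $M$ with its columns averaged within classes. Then $V'=\frac12(HM^\top/N+W\bar MJ)$. By (10),
$$|G'-\bar M-\bar M^\top|\lesssim\delta+\xi|M| .$$
The term $\delta$ accounts for the rank-one matrix $\bar M-\bar MJ$. Also $|M|\lesssim|WM|\lesssim\sqrt C(\|Y'\|+\|Y-\Pi Y\|)$. So the right side has integral at most $O(1)+\tilde O(T^{5/2}/\sqrt C)=O(1)$ over $[0,s_*]$.

Since $q\ge0$, the off-diagonal entries of $\bar M$ are at most $1/C$. Writing $s=zT/2$, we get $\sqrt p\,G_{cj}\le g_{cj}+z$, up to errors of average size $o(1)$.

For the second bound, every margin of $Y$ is at least $b\mu$. Hence
$$\sqrt p\,w_j^\top\bar h_c\le\theta_c:=\sqrt p\,(w_c^\top\bar h_c-\kappa b\mu),\qquad \operatorname{avg}_c\theta_c\le\vartheta(z):=-\sqrt p\,\Phi(zT/2).$$
Finally, $G\mathbf 1=0$. We have shown that, uniformly in $z\le2\ell$,
$$\operatorname*{avg}_{c\ne j}\big(\sqrt p\,G_{cj}-\min\{g_{cj}+z,\theta_c\}\big)_+=o(1),\qquad\operatorname*{avg}_{c\ne j}\sqrt p\,G_{cj}=o(1). \tag{12}$$

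**Step 5: A lower bound on $\vartheta$.** Condition on $U_c$ and use the DKW inequality together with $\max|g_{cj}|\lesssim\sqrt\ell$. With high probability, the empirical law of every row $(g_{cj})_{j\ne c}$ is within $o(1)$ of $N(0,1)$ in Wasserstein-1 distance, and its second moment is $1+o(1)$.

The function $f_z(x)=\mathbb E\min\{g+z,x\}$ is increasing and strictly concave. By (12) and Jensen's inequality,
$$-o(1)\le\operatorname{avg}_cf_z(\theta_c)\le f_z(\vartheta(z)). \tag{13}$$
Thus $\vartheta(z)\ge\theta(z)-o(1)$ for each $z>0$.

**Step 6: An upper bound on $\int\vartheta$.** Apply Lemma 8 with $c=1$ and with $O$ spanning the range of $V(0)$. By (8) and (10), we have $Q\succ0$, $\|S\|_{\rm op}\lesssim\xi$ and $\operatorname{tr}S_1\lesssim C\varepsilon$ on $[0,s_*]$. Since $\rho\ge1$,
$$(\log a(Z))'-2\rho\le\frac{2(\Phi+bR)}{a(Y)},\qquad a(Y)=1+o(1).$$
By Steps 4 and 5, $|G(0)-J|^2=(1+o(1))T^2$. So Lemma 8(b) gives $\Psi(0)\le(\frac12+o(1))T^2$. Integrating Lemma 8(a) and using $\Psi\ge0$ yields
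$$2C\int_0^{s_*}(-\Phi)\le(\tfrac12+o(1))T^2,\qquad\text{that is,}\qquad\int_0^{2\ell}\vartheta(z)\,dz\le\tfrac12+o(1). \tag{14}$$

**Step 7: The two bounds match.** Let $X_z=\min\{g+z,\theta(z)\}$. Differentiating $\mathbb EX_z=0$ gives $(\theta'-1)\,\mathbb P(g+z>\theta)=-1$. It follows that $\frac d{dz}\frac12\mathbb EX_z^2=-\theta(z)$. Since $\mathbb EX_z^2$ goes from $1$ to $0$,
$$\int_0^\infty\theta(z)\,dz=\tfrac12 .$$
By (7), $\vartheta$ is nonincreasing. Suppose $\vartheta(z)$ exceeded $\theta(z)$ by a fixed amount along a subsequence. Then it would exceed $\theta$ by a fixed amount on an interval to the left of $z$. By Step 5 and Fatou's lemma, this contradicts (14). Hence $\vartheta\to\theta$, locally uniformly on $(0,\infty)$.

By (13), we now have
$$\operatorname{avg}_c\big[f_z'(\theta)(\theta_c-\theta)-f_z(\theta_c)\big]\le o(1).$$
The bracket is at least a positive constant, depending on $z$, times $\min\{|\theta_c-\theta|^2,|\theta_c-\theta|\}$. So $\operatorname{avg}_c|\theta_c-\theta(z)|\to0$.

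By (12), $\sqrt p\,G_{cj}$ is therefore at most $\min\{g_{cj}+z,\theta(z)\}$, up to errors of average size $o(1)$. Both arrays have average $o(1)$, so their average absolute difference tends to zero. By (9), the time in the theorem corresponds to $2s/T=z+o(1)$. Since $\mathbb E|X_z|=2\mathbb E(g+z)_-=2\Xi(z)$, both limits follow.

Finally, taking negative parts in (12) gives $\sqrt p\,\Delta\ge2\Xi(2s/T)-o(1)$ uniformly on $[0,s_*]$. Lemma 10 covers the times before $s_0$. As $\Xi$ is strictly decreasing, the claim about the first hitting time follows. ∎

### A.6 Proof of Theorem 5

Here $s=\zeta$. Let $\rho_*(x)=\kappa(C-1)/(C-1+e^{\kappa x})$ be the value of $\rho$ when all margins equal $x$. Define $a_*\asymp\ell$ by $\rho_*(a_*)=\lambda$.

Let $\pi_\alpha$ be the softmax vector of sample $\alpha$. Let $\pi^*_\alpha$ and $L_*$ be the softmax vector and the loss when all margins equal $a_*$. The Bregman divergence of CE is a Kullback–Leibler divergence, so
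$$\chi:=\frac{L+\lambda a-L_*-\lambda a_*}\lambda=\big(a-\langle u,m\rangle\big)+\frac1\lambda\operatorname{avg}_\alpha\mathrm{KL}(\pi^*_\alpha\|\pi_\alpha). \tag{15}$$
Both terms are nonnegative, and $\lambda\chi'=-\|Z'\|^2$.

**Step 1: Reaching the plateau.** Put $s_1=K_1\ell/\lambda$, with $K_1$ a large constant. At regular times, Lemma 9 shows that all margins are within $\beta:=Ka(\varepsilon_0+e^{-2\tau})$ of $a$, and that $ae^{-2\tau}\lesssim1$. Thus
$$a'=2\rho_*(a)e^{O(\beta)}\big(a+O(\beta)\big)-2\lambda a .$$
This is negative for $a_*+K\le a\le\ell^2$, so $a\lesssim\ell$. By (5), $\tau\le\lambda s+K\ell$. For $s\le s_1$ we get $\omega\lesssim\varepsilon$ and $\Omega\lesssim\varepsilon_0\ell^2=o(1)$. By continuity, $s_1$ is regular.

If $\tau=\lambda s$, then all margins are $O(1)$ and $\rho=1+o(1)>\lambda$. Hence $\tau\ge\lambda s$ and $a\gtrsim\sigma^2$ throughout. On $[s_1/2,s_1]$ we then have $e^{-2\tau}\le1/p$, and
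$$(\log a)'=2\lambda\Big((1+O(\varepsilon))\frac{\rho_*(a)}{\rho_*(a_*)}-1\Big).$$
Since $\lambda\le\frac12$, the quantity $\log a$ moves toward $\log a_*$ at speed $\gtrsim\lambda\min\{1,|a-a_*|\}$ while $|a-a_*|\ge K\varepsilon$. For large $K_1$, it follows that $a_1:=a(s_1)$ and all margins at $s_1$ are within $O(\varepsilon)$ of $a_*$. The Hessian of the per-sample loss has norm $O(\lambda)$ there. So (6) and (15) give
$$\chi(s_1)\lesssim\ell^4/p .$$

For $s\le s_1$, (6) gives $\|\hat Z-\hat Z^{\rm un}\|^2\lesssim\ell^3/p$. For $s\ge s_1$, we have $\|Z(s)-Z(s_1)\|^2\le\lambda s\,\chi(s_1)$. Dividing by $a_1\asymp\ell$ proves the comparison bound. Lemma 10 then gives the lower bound on $\Delta$.

**Step 2: The weights stay nearly uniform.** Let $s\ge s_1$ and $v=q/\lambda$. Since KL dominates the squared Hellinger distance, (15) gives
$$\sum(\sqrt v-\sqrt u)^2\le\kappa\chi=o(1/C).$$
The pairs that involve a given class have $u$-mass $2/C$. By Cauchy–Schwarz, $\sum|v-u|=o(1/C)$ over these pairs.

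Two features of the same class descend the same convex function, so their distance is $O(e^{-\lambda s})$. The objective decreases, so $a\lesssim\ell$ and $|w_c|\lesssim\sqrt{C\ell}$. For large $K_1$, the weights of two samples of the same class thus agree up to a factor $1+o(1)$. It follows that $\sum_j|v-u|_{\alpha j}=o(1/(CN))$ for every $\alpha$. Consequently, for every state $Z$,
$$|\langle Z,B_{v-u}Z\rangle|\le\sum_{\alpha,j}|v-u|_{\alpha j}\big(|w_{y_\alpha}|^2+|w_j|^2+2|h_\alpha|^2\big)=o(\|Z\|^2).$$
That is, $\|B_q-\lambda B_u\|=o(\lambda)$ for all $s\ge s_1$.

**Step 3: Decay of $\chi$.** Let $U$ be as in Section A.5. By (6), the state $\hat Z(s_1)$ satisfies $|V-UJ|^2+|Z_\perp|^2=o(1)$. With $O$ spanning the range of $V(s_1)$, Lemma 8(b) gives $\Psi(s_1)\lesssim C^2/p$.

By Step 2, the last term in Lemma 8(a) is nonpositive for $c=\lambda$. So $Q$ stays positive definite, and
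$$2\int_{s_1}^s(\rho-\lambda)\le\log\frac a{a_1}+\frac{\Psi(s_1)}{C-1}.$$
Convexity of $L$ in $m$ gives
$$\lambda\chi\le-\langle q,m-a_*\mathbf 1\rangle+\lambda(a-a_*)=-\tfrac12a'+a_*(\rho-\lambda).$$
The function $x-a_*\log x$ is minimized at $a_*$. Integrating therefore gives
$$2\lambda\int_{s_1}^s\chi\le\Big(a_1-a_*-a_*\log\frac{a_1}{a_*}\Big)+\frac{a_*\Psi(s_1)}{C-1}\lesssim\frac{\ell C}p .$$
Since $\chi$ is nonincreasing, $\chi(s)\lesssim\ell C/(p\lambda s)$ whenever $\lambda s\ge C$.

**Step 4: From $\chi$ to the angles.** For one sample, put $x_k=\log(\pi_k/\pi_k^*)$. Then
$$\mathrm{KL}(\pi^*\|\pi)=\sum_k\pi^*_k(e^{x_k}-1-x_k),\qquad \kappa(m_{\alpha j}-a_*)=x_{y_\alpha}-x_j .$$
Here $\pi^*_{y_\alpha}\ge\lambda$, $\pi^*_j=\lambda/C$, and $e^x-1-x\gtrsim\min\{x^2,|x|\}$. So (15) gives $\operatorname{avg}|m-a_*|\lesssim\sqrt\chi$. It also gives $\operatorname{avg}|h_\alpha-w_{y_\alpha}|^2=2(a-\langle u,m\rangle)\le2\chi$.

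With $\tilde w_c=w_c/\sqrt{a_*}$, these two bounds imply
$$\operatorname*{avg}_{c\ne j}\big|\kappa^{-1}(|\tilde w_c|^2-\tilde w_j^\top\tilde w_c)-1\big|\lesssim\sqrt{\chi/\ell}.$$
Since $W\mathbf 1=0$, averaging over $j$ inside the absolute value gives the same bound for $\operatorname{avg}\big||\tilde w_c|^2-1\big|$. The bound then holds for $\operatorname{avg}\big|\tilde w_j^\top\tilde w_c+\frac1{C-1}\big|$ as well. Finally, $|\cos(w_c,w_j)-\tilde w_c^\top\tilde w_j|\le\big|1-|\tilde w_c||\tilde w_j|\big|$. Therefore
$$\Delta(W)\lesssim\sqrt{\chi/\ell}\lesssim\sqrt{\frac C{p\lambda s}}.\qquad∎$$
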